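# Subgame-Perfect Equilibrium Design with Unknown Payoffs: Three Informed Players Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *equilibrium design*, a principal subsidises the players of a concurrent mean-payoff game so that their rational behaviour satisfies a temporal specification. Existing solutions require the principal to know the players' weights. We show that this knowledge can be dispensed with when there are at least three players and they know one another's weights. Our principal knows only the arena, an LTL goal and a bound $W$ on the integer weights. It hears at most six public messages before play, observes the actions, and can neither fine nor compel anyone. For every $\varepsilon>0$ we construct one finite-state mechanism that works for all weights. A subgame-perfect equilibrium exists, and in every such equilibrium, even a randomised one, the goal holds almost surely. The long-run subsidy paid is at most $\varepsilon$ above what a fully informed principal needs to obtain the goal in just one pure Nash equilibrium. Promises that are not paid in equilibrium are not counted, and are $O(W)$ per player and step. For GR(1) goals the principal runs in polynomial time, although the informed optimum is NP-hard to compute. The result fails, by an excess of $\Omega(W)$ in some arenas, with two players, without messages, or with Nash equilibrium in place of subgame perfection.

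## 1 Introduction

The components of a concurrent system often have objectives of their own, and their rational behaviour may violate the system's specification. Gutierrez, Najib, Perelli and Wooldridge [1] proposed to repair such systems with money. The system is a concurrent game in which each player maximises the long-run average of a weight function. An external principal adds subsidies so that a temporal formula holds in some Nash equilibrium (*weak* implementation) or in all of them (*strong* implementation).

This theory assumes that the principal knows the weights, as do its later developments [2, 3, 4]. But the weights describe what the components want, which is what an outsider is least likely to know. Asking is problematic, because a player who overstates the cost of good behaviour is paid more for it. Can a principal who does not know the weights repair the system as cheaply as one who does?

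We study this question under the usual assumption of implementation theory: the players know the game and the principal does not. Our model differs from [1] in three further ways. Subsidies may depend on past actions and on a short public conversation held before play. Cost is the long-run subsidy *actually paid in equilibrium*, as in [5]. Finally, the main theorem concerns subgame-perfect equilibria.

The benchmark is the cost to a principal who knows the weights and may also choose which pure Nash equilibrium is played. We show that, with three or more players, a single mechanism comes within $\varepsilon$ of this benchmark for all integer weights in $[-W,W]$ and in all subgame-perfect equilibria. This holds for every arena and every LTL goal that some path satisfies. Table 1 lists the results.

| Principal knows weights | Players | Goal required in | Excess over the benchmark |
|---|---|---|---|
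| yes | any number | all Nash equilibria | any $\varepsilon>0$ (Thm. 5) |
| **no** | **three or more** | **all subgame-perfect equilibria** | **any $\varepsilon>0$ (Thm. 9)** |
| no | any number | all Nash equilibria | $\ge W$ in some arenas (Prop. 11) |
| no, and no messages | any number | all subgame-perfect equilibria | $\ge W$ in some arenas (Prop. 11) |
| no | one or two | all subgame-perfect equilibria | $\Omega(W)$ in some arenas (Prop. 11, Thm. 12) |

*Table 1: The cost of implementation.*

The classical way to extract shared knowledge, due to Moore and Repullo [6], is to test a suspected liar and fine him. A principal who can only subsidise cannot do this. To run a test it must pay everyone to take part, including the suspect, so being caught becomes attractive. Nor can it simply withhold all payments, since holding one player down may require paying the others to punish him.

Our mechanism therefore settles disputes without running tests. One player proposes a contract, a second may object, and a third decides between them. The loser is punished by the other players. Tests serve only to keep the judge honest, and only the *winner* of the dispute may call for one.

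## 2 Preliminaries

**Arenas.** An arena $A$ has players $\mathrm N=\{1,\dots,n\}$, a finite set $\mathrm{St}$ of states labelled by atomic propositions, and an initial state $s_0$. At state $s$, each player $i$ picks an action from a finite non-empty set, and the action profile $\vec a$ leads to the state $\mathsf{tr}(s,\vec a)$. The transition table is given explicitly. A *path* is an infinite sequence $(s_0,\vec a^0)(s_1,\vec a^1)\cdots$ that follows $\mathsf{tr}$. It starts at the initial state unless we say otherwise.

**Mean-payoff.** For $x:\mathrm{St}\to\mathbb R$ and a path $\pi$, let
$$x(\pi)=\liminf_{k\to\infty}\frac1k\sum_{j<k}x(s_j).$$
Fix an integer $W\ge1$, and let $\Theta$ be the set of profiles $w=(w_i)_{i\in \mathrm N}$ with $w_i:\mathrm{St}\to\{-W,\dots,W\}$. Without subsidies, player $i$ receives $w_i(\pi)$. Throughout,
$$M=2W+1 .$$
A difference of $M$ in long-run subsidy thus outweighs any difference between paths.

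**Specifications.** The goal $\varphi$ is an LTL formula that some path of $A$ satisfies. It has an equivalent nondeterministic Büchi automaton with $2^{O(|\varphi|)}$ states [7]. A GR(1) formula has the form $\bigwedge_l\mathbf{GF}\psi_l\to\bigwedge_r\mathbf{GF}\theta_r$, with all $\psi_l,\theta_r$ propositional. For these, $O(|\varphi|)$ states suffice: the automaton either guesses a $\psi_l$ that eventually stays false or awaits the $\theta_r$ in rotation.

**Strategies and equilibria.** A strategy maps histories, which include all past actions, to distributions over actions. Players randomise independently and maximise expected payoff. *Pure*, *finite-state* and *memoryless* strategies are as usual. A *simple lasso* is the path generated by a pure memoryless profile.

A profile is a *Nash equilibrium* (NE) if no player gains by changing his strategy. It is a *subgame-perfect equilibrium* (SPE) if it is an NE after every history. We use the following standard property.

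> $(\star)$ If a history $h$ has positive probability in an NE, the continuation from $h$ is an NE. If a player uses action $a$ at $h$ with positive probability, his expected payoff given $h$ and $a$ is at least what any strategy would give him from $h$.

**Punishment.** Let $\tau$ be a pure memoryless joint strategy of the players other than $i$. Write $\mathsf{val}_i(\tau,s)$ for the largest value of $w_i$ on a path from $s$ consistent with $\tau$. Player $i$ attains it, from all states, with one memoryless strategy. It is computable in polynomial time [8]. Put $\mathsf{pun}_i(s)=\min_\tau\mathsf{val}_i(\tau,s)$.

Consider the zero-sum game in which, at each step, the others choose first and $i$ replies. By memoryless determinacy [9], one $\tau$ attains $\mathsf{pun}_i(s)$ for all $s$, and player $i$ has a memoryless reply rule that guarantees $\mathsf{pun}_i(s)$ from every $s$. We call such a pair a *certificate* for $i$. It can be checked in polynomial time by evaluating both of its parts. Against pure strategies, player $i$ can predict the others' actions and so use his reply rule.

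An *exit* of player $i$ from $\pi$ at step $k$ is a state $\mathsf{tr}(s_k,(\vec a^k_{-i},a))$ with $a\ne\vec a^k_i$. Following the treatment of equilibria in [10, 1], let $z_i(\pi)$ be the maximum of $\mathsf{pun}_i$ over all exits of $i$ from $\pi$. An empty maximum is $-\infty$.

## 3 From Equilibrium Design to Mechanism Design

**Mechanisms.** A *subsidy machine* is a finite transducer that reads action profiles and, at each step, pays every player a non-negative rational amount. A *mechanism* is a finite tree of public messages. Each inner node belongs to one player, and each leaf carries a subsidy machine.

The players first traverse the tree and then play in $A$ from $s_0$ under the machine they have reached. The goal is evaluated on the path in $A$. A player's payoff is the lower limit of the averages of his weight plus subsidy. The *expenditure* is the upper limit of the averages of the total subsidy. A mechanism never restricts the players' actions.

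**Definition 1 (Benchmark).** For $w\in\Theta$, let $\mathsf{opt}(w)$ be the infimum of the expenditure over all subsidy machines and all their pure finite-state NE, under weights $w$, whose path satisfies $\varphi$.

A subsidy scheme in the sense of [1] is a subsidy machine whose expenditure never exceeds its cost as defined there. Hence $\mathsf{opt}(w)$ is at most the optimum budget for weak implementation in [1].

**Definition 2 (Regret).** A mechanism has *regret at most* $\varepsilon$ if, for every $w\in\Theta$:

1. the resulting game has an SPE;
2. in every SPE, $\varphi$ holds almost surely and the expected expenditure is at most $\mathsf{opt}(w)+\varepsilon$.

*Nash regret* is defined in the same way with NE in place of SPE.

## 4 Equilibrium Design: Known Weights

We begin with two kinds of subsidy machine. A principal who does not know the weights may apply them in the wrong circumstances, so they must have equilibria for every $w\in\Theta$. Both rely on the following device.

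**The fallback.** Fix a default action for each player at each state. One player, initially player 1, is the *culprit* and is paid nothing. Everyone else is paid $M$ per step. Whenever some non-culprits depart from their default actions, the least of them replaces the culprit.

**Commands.** A *command* has one of two forms:

- it prescribes a simple lasso to all players; or
- it leaves one player $\ell$ *free* and unpaid, and prescribes a pure memoryless joint strategy $\tau$ to the rest.

Each commanded player $j$ receives a *salary* $b_j\ge2M$ per step. At the first step in which a commanded player disobeys, the machine moves to the fallback. Those who disobeyed in that step lose their salaries. The other commanded players keep theirs forever, on top of the fallback payments.

**Lemma 3.** *For every $w\in\Theta$ and every command:*

1. *A commanded player $j$ who obeys while the command lasts receives at least $b_j-W$, whatever the others do.*
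2. *In every NE the command is obeyed almost surely. So each commanded $j$ receives between $b_j-W$ and $b_j+W$, and a free player receives at most $\mathsf{val}_\ell(\tau,s)$, where $s$ is the starting state.*
3. *There is a pure finite-state SPE in which a free player receives exactly $\mathsf{val}_\ell(\tau,s)$.*

Proofs not given in the text are in the appendix.

**Contracts.** Commands are expensive, so we use them only as threats. A *contract* is a triple $C=(\pi,\tau,t)$. Here $\pi$ is an ultimately periodic path, each $\tau^i$ is a pure memoryless joint strategy against player $i$, and each $t_i\in(0,M]$ is a rational *wage*.

The machine that *runs* $C$ pays $t_i$ per step to each player while $\pi$ is followed. Suppose that $D$ is the set of players who depart at the first step where anyone does, and let $\ell=\min D$. The machine then commands $\tau^\ell$, leaving $\ell$ free. The salary is $3M$ outside $D$ and $2M$ in $D\setminus\{\ell\}$.

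Let $\mathsf{dev}_i(C)$ be the maximum of $\mathsf{val}_i(\tau^i,s)$ over the exits $s$ of $i$ from $\pi$. The contract is *sound for $w$* if
$$w_i(\pi)+t_i>\mathsf{dev}_i(C)\qquad\text{for all }i .$$

**Lemma 4.** *The machine that runs $C$ never pays a player more than $4M$ in a step, and it has a pure finite-state SPE for every $w\in\Theta$. If $C$ is sound for $w$, then every NE follows $\pi$ almost surely, and $w_i(\pi)+t_i>\mathsf{pun}_i(s_0)$ for all $i$.*

It follows that an informed principal spends essentially no more on strong implementation than on weak implementation. Write $y^+=\max(y,0)$.

**Theorem 5.** *For every $w\in\Theta$,*
$$\mathsf{opt}(w)=\inf\Big\{\sum_i\big(z_i(\pi)-w_i(\pi)\big)^+ : \pi\text{ ultimately periodic},\ \pi\models\varphi\Big\}.$$
*For every $\varepsilon>0$ there is a subsidy machine, depending on $w$, that has an SPE and in every NE almost surely yields $\varphi$ with expenditure at most $\mathsf{opt}(w)+\varepsilon$.*

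*Proof.* Consider a pure finite-state NE under any machine, with path $\pi$. The play is ultimately periodic, so the average subsidy of player $i$ converges to some $t_i\ge0$. By taking his best exit and then using his reply rule, he obtains at least $z_i(\pi)$ from his weights alone. Hence $t_i\ge(z_i(\pi)-w_i(\pi))^+$.

Conversely, let $\pi\models\varphi$ be ultimately periodic. Choose optimal punishments $\tau^i$, and wages slightly above $(z_i(\pi)-w_i(\pi))^+\le2W$. This contract is sound, and Lemma 4 applies. ∎

## 5 Equilibrium Design: Unknown Weights

Some differences between weight functions have no effect on behaviour. Write $x\sim y$ if $x(\rho)-y(\rho)$ takes the same value $c$ on all simple lassos $\rho$. In that case $x-y-c$ sums to zero on every reachable simple cycle, so its partial sums along any path are bounded. Replacing $y$ by $x$ therefore adds $c$ to the player's payoff on every path, with or without subsidies.

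For profiles, write $u\sim w$ if $u_i\sim w_i$ for all $i$. Equivalent profiles have the same equilibria under every mechanism, the same sound contracts and the same optimal punishments from $s_0$.

**Tests.** The following adapts the challenge stage of [6]. Let $x:\mathrm{St}\to\{-W,\dots,W\}$ be a claim about the weights of player $i$. Let $a\neq i$ be an *auditor*, let $R\ge2M$ be a *prize*, and put $\eta=1/(2|\mathrm{St}|^2)$.

The auditor names two simple lassos $\rho,\rho'$. Player $i$ picks one, and all players are commanded to follow it. The test *succeeds* if he picks $\rho'$. The salaries are:

| | player $i$ | auditor | all others |
|---|---|---|---|
| $\rho$ picked | $3M-x(\rho)+\eta$ | $2M$ | $2M$ |
| $\rho'$ picked | $3M-x(\rho')$ | $R$ | $2M$ |

**Lemma 6.** *In every SPE of a test, player $i$ receives less than $4M$. If $x\sim w_i$, the test fails almost surely, whichever lassos are named. If $x\not\sim w_i$, the auditor can name lassos for which it succeeds almost surely.*

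*Proof.* All salaries are at least $2M$, so the chosen lasso is followed. Let $g=w_i-x$. Player $i$ receives $3M+g(\rho)+\eta$ or $3M+g(\rho')$, and both are below $4M$. The number $g(\rho')-g(\rho)$ is a rational with denominator at most $|\mathrm{St}|^2$. So he strictly prefers $\rho'$ if this number is positive, and strictly prefers $\rho$ otherwise. It is positive for some pair exactly when $x\not\sim w_i$. ∎

**The mechanism.** We allow objectives other than cost. A *menu* is a finite set $\mathcal C$ of contracts that contains a sound contract for each $w\in\Theta$. An *objective* is a family of functions $f_w:\mathcal C\to\mathbb R$ with $f_u=f_w$ whenever $u\sim w$. A contract is *best for $w$* if it minimises $f_w$ among the contracts of $\mathcal C$ that are sound for $w$.

Let $n\ge3$. The conversation is as follows. Any salary not mentioned is $2M$.

1. **Proposal.** Player 1 names a contract $C\in\mathcal C$.
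2. **Objection.** Player 2 either accepts, in which case $C$ is run, or objects and names some $C'\in\mathcal C$.
3. **Verdict.** Player 3 names a profile $u\in\Theta$, with certificates for players 1 and 2 under $u$. Player 1 loses if $C$ is not sound for $u$, or if $C'$ is sound for $u$ and $f_u(C')<f_u(C)$. Otherwise player 2 loses. Let $\ell\in\{1,2\}$ be the loser and $v$ the other of the two. Let $\tau$ be the certified punishment of $\ell$.
4. **Review.** The winner $v$ does one of three things.
   - He *closes* the case. Then $\tau$ is commanded with $\ell$ free, and $b_v=b_3=5M$.
   - He audits a test of $u_i$ for some $i\ne v$, with prize $6M$.
   - He *corrects* the claim about himself, by naming $x:\mathrm{St}\to\{-W,\dots,W\}$ with $x\not\sim u_v$.
5. **Reply.** After a correction, player 3 does one of two things.
   - He *concedes*. Then $\tau$ is commanded with $\ell$ free, $b_v=6M$ and $b_3=3M$.
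   - He audits a test of the claim $x$ about $v$, with prize $4M$.

At most six messages are sent, and nobody is ever paid more than $7M$ in a step. Corrections are needed because the winner cannot audit a test of himself.

**Theorem 7.** *Let $n\ge3$, and fix a menu and an objective. For every $w\in\Theta$, the mechanism has a pure finite-state SPE. In every SPE, almost surely, player 1 proposes a contract that is best for $w$, player 2 accepts it, and its path is followed forever.*

*Proof.* Every leaf carries a command or a contract, and so has a pure finite-state SPE by Lemmas 3 and 4. Backward induction on the finite tree extends these to an SPE of the whole game.

Now fix any SPE. We go through the steps in reverse. Each claim holds at every node of the step concerned, whether or not the node is reached. By Lemma 3, all commands are obeyed.

*Step 5.* Suppose $x\sim w_v$. A test would fail and leave player 3 with salary $2M$, while conceding gives him $3M$. So he concedes, and $v$ receives at least $6M-W$. Suppose instead $x\not\sim w_v$. Then player 3 can earn salary $4M$ by a test, so he does not concede. By Lemma 6, $v$ receives less than $4M$.

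*Step 4.* Closing gives $v$ between $5M-W$ and $5M+W$.

Suppose $u\sim w$. Every test then fails and gives $v$ at most $2M+W$. Every correction has $x\not\sim w_v$ and gives him less than $4M$. So he closes.

Suppose $u_i\not\sim w_i$ for some $i$. If $i\neq v$, he has a successful test. If $i=v$, he can make the correction $x=w_v$. Either way he receives at least $6M-W>5M+W$, so he does not close.

*Step 3.* If player 3 names $u\sim w$, the case is closed and he receives at least $5M-W$. Otherwise it is not closed. He is then the subject of a test or has salary at most $4M$, so he receives at most $4M+W<5M-W$. Hence he names a profile equivalent to $w$.

The verdict is therefore the one that $w$ itself gives, and $\tau$ is an optimal punishment from $s_0$ for the true weights. The loser receives at most $\mathsf{pun}_\ell(s_0)\le W$, and the winner at least $5M-W$.

*Step 2.* Suppose $C=(\pi,\cdot,t)$ is best for $w$. Every objection then loses. By Lemma 4, accepting gives player 2 the payoff $w_2(\pi)+t_2>\mathsf{pun}_2(s_0)$. So he accepts, and $\pi$ is followed.

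Suppose $C$ is not best. Objecting with a best $C'$ then wins and gives him at least $5M-W$. Accepting gives at most $4M+W$, and a losing objection at most $W$. So he makes a winning objection.

*Step 1.* A proposal that is not best gives player 1 at most $\mathsf{pun}_1(s_0)$. A best proposal exists, and by Lemma 4 it gives him strictly more. ∎

To minimise cost we need a menu that is nearly optimal for all weights. We also want its contracts to have short descriptions.

Let $0<\varepsilon\le1$ be rational. Form the product of $A$ with a Büchi automaton for $\varphi$, with edges labelled by action profiles, and let $V$ be its number of vertices. Put
$$\delta=\frac{\varepsilon}{2n+1},\qquad T=\Big\lceil\frac{4WV(2n+3)}{\delta}\Big\rceil .$$
Let $\mathcal C_\varepsilon$ consist of the contracts whose wages are multiples of $\delta$ and whose path is described by a walk in the product, from an initial vertex, of the form
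$$\rho_0\big(\rho_1\gamma_1^{k_1}\cdots\rho_{n+1}\gamma_{n+1}^{k_{n+1}}\rho_{n+2}\big)^\omega .\tag{1}$$
Here the $\rho_j$ are walks and the $\gamma_j$ are cycles, all of length at most $V$, and $0\le k_j\le T$. The period must be non-empty and begin at an accepting vertex. Every such path satisfies $\varphi$.

**Lemma 8.** *For every $w\in\Theta$, the finite set $\mathcal C_\varepsilon$ contains a contract that is sound for $w$ and has $\sum_it_i\le\mathsf{opt}(w)+\varepsilon$.*

**Theorem 9 (Main theorem).** *For every arena with at least three players, every LTL goal satisfied by some path, every bound $W$ and every $\varepsilon>0$, there is a mechanism with regret at most $\varepsilon$. It uses at most six messages, and it never pays a player more than $14W+7$ in a step.*

*Proof.* We may assume that $\varepsilon\le1$ is rational. Apply Theorem 7 to $\mathcal C_\varepsilon$ with $f_w(C)=\sum_it_i$, and use Lemma 8. ∎

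**GR(1) goals.** The benchmark is NP-hard to compute, even within an additive $1/3$. To see this, take a graph and introduce one player per vertex, together with a chooser. For each edge in turn, the chooser hands the move to one endpoint. That player may continue, or quit to a sink where his weight is 1. All other weights are 0, and the goal is to reach a final sink after the last edge. By Theorem 5, $\mathsf{opt}(w)$ is the size of a minimum vertex cover.

Our principal never has to solve this problem. The search is left to the players.

**Corollary 10.** *For GR(1) goals, the mechanism of Theorem 9 can be operated with polynomial memory, and in polynomial time per message and per step. The polynomial is in $|A|$, $|\varphi|$ and the binary lengths of $W$ and $\varepsilon$. For LTL goals the same holds with $2^{|\varphi|}$ in place of $|\varphi|$.*

*Proof.* With the exponents in (1) written in binary, all messages have polynomial length. From (1) one can compute $u_i(\pi)$ and list the exits from $\pi$. Soundness for $u$ and validity of certificates then reduce to computing extreme cycle means [8]. So does the condition $x\not\sim u_v$, which says that the largest and smallest reachable cycle means of $x-u_v$ differ. During play the principal stores only the messages, the current state, a position in the prescribed path, the salaries and the current mode of the machine. ∎

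## 6 Necessity of the Assumptions

The lower bounds hold for a wider class of mechanisms. We allow simultaneous messages, public lotteries, and rounds of talk between and after the moves in the arena, provided the talk is finite and of bounded length. Our arenas are turn-based and reach a sink, where nobody has a choice, within three moves. Each mechanism therefore induces a finite game. A player's payoff in it is his weight at the sink plus a non-negative transfer.

### 6.1 Nash Equilibria and Silent Mechanisms

The first obstruction is a failure of Maskin's monotonicity condition [11].

**Proposition 11.** *For all $n$ and $W$, there are an $n$-player arena and a GR(1) goal for which no mechanism has Nash regret below $W$. If $n=1$, or if no messages are allowed, no mechanism has regret below $W$ either.*

*Proof.* Player 1 chooses between the sinks *work* and *shirk*, and the goal is $\mathbf{GF}\,\mathit{work}$. In $w^L$ all weights are 0, so $\mathsf{opt}(w^L)=0$. The profile $w^H$ differs only in $w_1^H(\mathit{shirk})=W$.

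An equilibrium for $w^H$ that satisfies the goal almost surely must pay player 1 at least $W$ in expectation. It remains an NE for $w^L$, since only the weight of an unreached sink has been lowered. This proves the first claim.

If nobody else ever has a choice, player 1 can collect the same transfer under $w^L$ by using the same strategy. So every SPE for $w^L$ pays him at least $W$. ∎

### 6.2 Two Players

With fines, two players are enough for the mechanism of Moore and Repullo. With subsidies alone, no mechanism can make do with two.

**Theorem 12.** *There are a two-player arena and a GR(1) goal such that, for every integer $k\ge1$ and $W\ge5k$, no mechanism has regret below $k/2$.*

*Proof.* We take $k=1$; the general case follows by multiplying all weights by $k$.

Player 1 chooses *work*, *shirk* or *ask*. After *ask*, player 2 chooses *refuse* or *admit*. After *admit*, player 1 chooses *behave* or *grab*. The goal is to end in *work* or *behave*. The weights at the five sinks are:

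| | work | shirk | refuse | behave | grab |
|---|---|---|---|---|---|
| $w^L$ | $(0,1)$ | $(1,1)$ | $(0,0)$ | $(1,0)$ | $(0,0)$ |
| $w^H$ | $(0,1)$ | $(1,1)$ | $(0,-1)$ | $(1,0)$ | $(5,0)$ |

By Theorem 5, the path to *behave* gives $\mathsf{opt}(w^L)=0$, and the path to *work* gives $\mathsf{opt}(w^H)\le1$.

Suppose that a mechanism has regret at most $\varepsilon$, and let $\sigma$ be an SPE for $w^H$. In $\sigma$, player 1 receives at most $1$ in weight and $1+\varepsilon$ in expected transfers.

For a history $h$, let $p(h)$ be the largest probability that a play continuing from $h$ contains *admit*, over all strategies of player 1 against $\sigma_2$. Let $h_0$ be the empty history. Player 1 could maximise this probability and then grab. His weights are non-negative, so
$$5\,p(h_0)\le2+\varepsilon.\tag{2}$$

We now build an SPE $\sigma'$ for $w^L$. Once a sink has been reached, the subgames for the two profiles differ only by additive constants, and we let $\sigma'=\sigma$ there. At earlier histories we work backwards, each time choosing any Nash equilibrium of the one-round game given by the continuation payoffs. Since the game is finite, $\sigma'$ is an SPE. Let $B(h)$ be the payoff of player 2 from $h$ under $\sigma'$ and $w^L$.

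Call $h$ *relevant* if it does not go beyond the arrival at a sink and all moves of player 2 in it have positive probability under $\sigma_2$. We claim that
$$B(h)\ge1-p(h)\quad\text{for every relevant }h.\tag{3}$$

Suppose first that $h$ has just arrived at a sink.

- At *work* or *shirk* we have $B(h)\ge1$.
- At *behave* or *grab* we have $p(h)=1$ and $B(h)\ge0$.
- At *refuse*, player 2 has made a move that $\sigma_2$ uses, although admitting would have given him at least 0. His weight under $w^H$ is $-1$, so his expected transfer from $h$ under $\sigma$ is at least 1. He receives the same transfer under $\sigma'$, and so $B(h)\ge1$.

At an earlier relevant $h$, player 2 could play $\sigma_2(h)$ for one round against $\sigma'_1(h)$. The resulting history $h'$ is relevant. By induction,
$$B(h)\ge\mathbb E[B(h')]\ge1-\mathbb E[p(h')]\ge1-p(h).$$
This proves (3).

By the regret bound, $\sigma'$ ends in *work* with some probability $q$ and in *behave* otherwise. Its expected transfers satisfy $t_1+t_2\le\varepsilon$. Player 1 could shirk, so $1-q+t_1\ge1$, that is, $q\le t_1$. Hence $B(h_0)=q+t_2\le\varepsilon$. With (2) and (3), this gives $\varepsilon\ge1-(2+\varepsilon)/5$, so $\varepsilon\ge1/2$. ∎

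If messages are sequential and $\sigma$ is pure, then $\sigma'$ can be taken pure. For such mechanisms the bound also holds when only pure equilibria are considered.

## 7 Conclusions & Related and Future Work

**Subsidies vs. fines: connections with economic theory.** Subgame-perfect implementation was developed by Moore and Repullo [6] and by Abreu and Sen [12]. Our tests come from the former, and chains of objections appear in both. In that theory the planner imposes an outcome from a fixed feasible set. Here the players keep control of the system, and which paths can be sustained at which wages depends on the unknown weights. Jackson and Palfrey [13] study implementation under participation constraints. Varian [14] corrects externalities among informed agents using both taxes and compensation. Theorems 9 and 12 show what changes when the principal can only pay: a finite sequential mechanism still exists, but in general it needs a third player.

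**Known vs. unknown weights: connections with computer science.** Static subsidies were studied in [1, 2], dynamic taxes in [3], and reward machines in [4], all for a given game. Promises that are never paid in equilibrium are the central idea of $k$-implementation [5], and Lemma 4 carries that idea over to infinite games. Paying players up to their punishment values, as in Theorem 5, is closely related to the incentive equilibria of Gupta et al. [15]. The main contribution here is that this cost can be matched without knowing the weights. Leaving a hard search to competing parties, as in Corollary 10, is familiar from refereed games [16].

**Social welfare.** Theorem 7 applies to other objectives as well, including welfare criteria of the kind raised in [1, 2]. Within a menu, one may maximise total welfare $\sum_i(w_i(\pi)-\mathsf{pun}_i(s_0))$, or the smallest gain $\min_i(w_i(\pi)+t_i-\mathsf{pun}_i(s_0))$. More generally, take any rule that assigns a sound contract to each profile and treats equivalent profiles alike. With three or more players it is implemented by setting $f_w=0$ on the assigned contract and $f_w=1$ elsewhere.

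**Future work.** The mechanism requires the weights to be common knowledge among the players, and subgame-perfect implementation is known to be sensitive to this assumption [17]. It does not resist collusion. The principal must also be able to honour promises much larger than its equilibrium expenditure. It would be valuable to determine the least regret when any of these conditions is relaxed, and to characterise the arenas and goals that allow arbitrarily small Nash regret.

## Appendix: Proofs

**Proof of Lemma 3.**

*Part 1.* A player who obeys while the command lasts never loses his salary.

*Part 2.* Suppose that the command is disobeyed with positive probability. Then there is a history of positive probability at which it is still in force and some commanded $j$ disobeys with positive probability. Doing so gives him at most $M+W$. Obeying guarantees at least $2M-W>M+W$, which contradicts $(\star)$. The bounds on the payoffs follow.

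*Part 3.* In the fallback, let the non-culprits play their default actions, and let the culprit play a memoryless best response to them. The culprit cannot change his status, so he has no profitable deviation. A non-culprit who departs becomes the culprit forever and receives at most $W$, instead of at least $M-W$. So this profile is an SPE of the fallback. It remains one when unconditional salaries are added.

While the command lasts, let the commanded players obey, and let a free player use a memoryless best response to $\tau$. The free player cannot end the command, so his strategy is optimal and yields $\mathsf{val}_\ell(\tau,s)$. A commanded player loses by disobeying, as in Part 2. ∎

**Proof of Lemma 4.** The largest payment is a salary of $3M$ plus a fallback payment of $M$.

*Existence.* After any departure from $\pi$, use the SPE of Lemma 3(3). It remains to define play along $\pi$.

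Let $d_i(k)$ be the maximum of $\mathsf{val}_i(\tau^i,s)$ over the exits $s$ of $i$ at step $k$. Say that step $k$ *tempts* $i$ if $d_i(k)>w_i(\pi)+t_i$. Choose a player $i^*$ as follows.

- If infinitely many steps tempt someone, take a player who is tempted infinitely often.
- If there is a last such step, take a player who is tempted there.
- If there is none, take any player.

All players other than $i^*$ follow $\pi$. Player $i^*$ takes a best exit at step $k$ exactly when that step tempts him and $d_{i^*}(k)\ge d_{i^*}(k')$ for all $k'>k$. These strategies are finite-state, because $\pi$ is ultimately periodic.

Consider the subgame at step $k$ of $\pi$. Since $d_{i^*}$ takes finitely many values, player $i^*$ receives the larger of $w_{i^*}(\pi)+t_{i^*}$ and $\max_{k'\ge k}d_{i^*}(k')$. This is optimal for him.

Let $j\ne i^*$. If some step from $k$ on tempts someone, then $i^*$ eventually departs, and $j$ receives at least $3M-W$. Departing no later than $i^*$ would give $j$ at most $2M+W$. If no step from $k$ on tempts anyone, $j$ receives $w_j(\pi)+t_j$, and no exit gives him more. Hence the profile is an SPE.

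*Sound contracts are followed.* Suppose that some NE leaves $\pi$ with positive probability. Then at some prefix of $\pi$ of positive probability, a player $i$ uses a departing action $a$ with positive probability. Compare $a$ with the strategy of always doing what is prescribed. Fix any actions of the others that have positive probability at this step. By $(\star)$, Lemma 3(2) applies to the continuation after $a$.

- Suppose all the others comply. Then $a$ gives at most $\mathsf{dev}_i(C)$. Obedience gives $w_i(\pi)+t_i$ on plays that follow $\pi$ forever, and at least $3M-W$ on all others, by Lemma 3(1). Both exceed $\mathsf{dev}_i(C)$.
- Suppose some other player departs. Then $a$ gives at most $2M+W$, and obedience at least $3M-W$.

Obedience is strictly better in both cases. The players randomise independently, so this contradicts $(\star)$.

*The final inequality.* Let the others follow $\pi$ and switch to $\tau^i$ if player $i$ departs. Against these pure strategies he can obtain $\mathsf{pun}_i(s_0)$. Therefore
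$$\mathsf{pun}_i(s_0)\le\max\{w_i(\pi),\mathsf{dev}_i(C)\}<w_i(\pi)+t_i ,$$
using soundness and $t_i>0$. ∎

**Proof of Lemma 8.** By Theorem 5, there is an ultimately periodic $\pi\models\varphi$ with
$$\sum_i(z_i(\pi)-w_i(\pi))^+\le\mathsf{opt}(w)+\delta .$$
Lift it to an ultimately periodic accepting walk in the product. Let $E$ be the set of edges of this walk, and $E'$ the set of those used infinitely often. The graph formed by $E'$ is strongly connected and contains an accepting vertex $q$.

Decompose the period into simple cycles. This expresses $(w_i(\pi))_i$ as a convex combination of their mean weight vectors. By Carathéodory's theorem, $n+1$ cycles $\gamma_1,\dots,\gamma_{n+1}$ suffice, with coefficients $\lambda_j$. Put $k_j=\lfloor T\lambda_j/|\gamma_j|\rfloor$.

Let $\rho_0$ be a shortest walk in $E$ from the start to $q$. Let $\rho_1,\dots,\rho_{n+2}$ be shortest walks in $E'$ that lead from $q$ through the starting vertices of the cycles and back to $q$. This defines a path $\pi'$ of the form (1).

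Fix $i$, and let $g=w_i-w_i(\pi)$, so that $|g|\le2W$. With the unrounded multiplicities $T\lambda_j/|\gamma_j|$, the sum of $g$ over the cycles would be 0. Rounding changes this sum by at most $2WV(n+1)$, and the connecting walks by at most $2WV(n+2)$. The period has length at least $T-(n+1)V\ge T/2$. Hence
$$|w_i(\pi')-w_i(\pi)|\le\frac{4WV(2n+3)}{T}\le\delta .$$
Every pair of a state and an action profile on $\pi'$ also occurs on $\pi$, so $z_i(\pi')\le z_i(\pi)$.

Choose optimal punishments, and let $t_i$ be the least multiple of $\delta$ strictly above $(z_i(\pi')-w_i(\pi'))^+$. Then $0<t_i\le2W+\delta\le M$, and the contract is sound. Its total wage is at most $\mathsf{opt}(w)+\delta+2n\delta=\mathsf{opt}(w)+\varepsilon$. ∎
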